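# What Side Information Is Worth: Regret Frontiers for Average-Reward Reinforcement Learning with $b$ Bits of Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

Average-reward learners are often told something about their environment, yet the standard lower-bound families become trivial after $\log_2(SA)$ bits. We determine what $b$ arbitrary bits are worth. For communicating MDPs with $S$ states, $A$ actions, diameter at most $D$, and a polynomially large horizon $T$, the minimax regret at confidence $1-\delta$ is
$$
\sqrt{DSAT\cdot 2^{-b/S}\left(1+\frac{\log(1/\delta)}{\min\{1+b,S\}}\right)} .
$$
In expectation, the last factor is absent. Our bounds agree up to universal constants for $b\le cS$, and up to a further factor $\sqrt{1+b/S}$ while $SA2^{-b/S}\gtrsim1+b$. Thus, when $\log(1/\delta)\le S$, order $\log(1/\delta)$ bits are necessary and sufficient to remove the price of confidence, while going below $\sqrt{DSAT}$ takes $\Omega(S)$ bits. The lower bound allows adaptive questions to an adviser who knows the MDP. The upper bound uses one message sent before learning starts.

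## 1 Introduction

In a communicating MDP, worst-case regret has order $\sqrt{DSAT}$ up to logarithms [2–5]. This describes a learner that is told nothing about the particular MDP it faces. Most learners are told something: a span bound, a tuned hyperparameter, an expert's answers, or a message from another agent.

Shihab, Al Ahsan and Swaqeeb [1] make this issue explicit. They label each regret bound with its probability mode, logarithmic factor and side information, and compare two bounds only when the labels agree. This raises the question of how the labels convert into one another. Their lower bound cannot answer it. Like the family of [2], it hides a single good state–action pair, so $\lceil\log_2 SA\rceil$ bits reduce its expected regret to at most $D$. Each bit halves the number of candidates, which suggests that regret should decay as $2^{-b/2}$.

The true frontier is different. For $\log(1/\delta)\le S$, it has three regimes.

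| Bits | Minimax regret at confidence $1-\delta$ |
|---|---|
| $b\lesssim\log(1/\delta)$ | $\sqrt{DSAT\log(1/\delta)/(1+b)}$ |
| $\log(1/\delta)\lesssim b\lesssim S$ | $\sqrt{DSAT}$ |
| $b\gtrsim S$ | $2^{-b/(2S)}\sqrt{DSAT}$, within a factor $\sqrt{1+b/S}$ |

There are three contributions. First, we prove a lower bound that survives any $b$ bits, including adaptively requested ones. Second, we construct a message and a learner that attain this frontier. In the first two regimes the message names no actions. It is a coarse histogram of where an optimal policy accumulates variance. Third, we invert the frontier to find the number of bits that a given guarantee requires. Complete proofs are in the appendices.

## 2 Setup, Related Work, and Side-Information Protocol

Let $\mathcal M$ be the class of communicating MDPs with $S$ states, $A$ actions per state, random rewards in $[0,1]$, and diameter at most $D$, where $D\ge1$. A state–action pair $i$ has state $s_i$, mean reward $r_i$ and transition law $P_i$. We write $\operatorname{Var}_i(f)$ for the variance of $f$ under $P_i$.

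Fix a solution $(\rho^\star,h^\star)$ of the Bellman equation with $\min h^\star=0$. Then $H:=\max\{1,\operatorname{sp}(h^\star)\}\le D$ [17], and
$$
\Delta_i:=\rho^\star+h^\star(s_i)-r_i-P_ih^\star\ge0 .
$$
Regret is $\mathcal R_T=T\rho^\star-\sum_{t\le T}R_t$. The learner knows $S,A,D,T$ and $\delta$.

The letters $c,C$ denote positive universal constants. Throughout, $b$ is an integer and
$$
0<\delta\le\tfrac1{20},\qquad L=\log(1/\delta),\qquad 0\le b\le S\log_2A,\qquad T\ge(DSAL)^{C_0},\tag{1}
$$
for a sufficiently large universal $C_0$.

The closest work on the value of bits is by Shufaro et al. [8], who relate Bayesian regret to information in bandit-type problems; see also [9, 10]. Our question is minimax, and our model follows advice complexity for online algorithms [11]. The average-reward upper bounds in [3–5] have logarithmic factors that would hide the first regime. Zamir et al. [6] remove such factors from expected regret in episodic MDPs, without side information.

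Several ingredients are borrowed. The lower bound combines a product family, as in [13], with a compression argument in the style of [12]. The upper bound uses:

- inverse-count bonuses and approximate optimism from [7];
- occupancy-weighted under-optimism from [6];
- span clipping from [15] and fresh doubling batches from [16];
- a variant of the recency bonus of Dyna-Q+ [14].

**Definition 1 (Side-information protocol).** In a *one-shot* protocol, the learner receives a string in $\{0,1\}^b$ before the first step. The string is an arbitrary function of the MDP. In an *interactive* protocol, the learner requests at most $b$ bits at times of its choosing. Each answer may depend on the MDP, the entire past, and private randomness.

For either model, $E_b$ is the infimum over protocols of worst-case expected regret. Likewise, $Q_{b,\delta}$ is the infimum of $x$ such that some protocol has $\mathbb P(\mathcal R_T>x)\le\delta$ for every $M\in\mathcal M$ and every initial state.

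A one-shot protocol amounts to choosing, for each MDP, the best of $2^b$ fixed algorithms. It is a special case of an interactive protocol. Define
$$
K_b=SA\,2^{-b/S},\qquad F_b=\sqrt{DK_bT},\qquad F_{b,\delta}=F_b\sqrt{1+\frac{L}{\min\{1+b,S\}}}.
$$

| Result | Mode | Side information | Order |
|---|---|---|---|
| Lower bounds [1, 2] | expectation | none | $\sqrt{DSAT}$ |
| Upper bounds [3–5] | high probability | span bound or none | $\sqrt{HSAT}\cdot\text{polylog}$ |
| Theorem 3, lower | both | $b$ interactive bits | $F_b$ and $F_{b,\delta}$, divided by $\sqrt{1+b/S}$ |
| Theorem 6, upper | both | $b$ one-shot bits | $F_b$ and $F_{b,\delta}$ |

*Table 1: Guarantees and the information they allow.*

## 3 A Lower Certificate That Survives Side Information

In this section, assume
$$
S\ge8\text{ is even},\qquad A\ge3,\qquad D\ge4\log_2S.\tag{2}
$$
The states form a *low side* and a *high side*, each indexed by $0,\dots,S/2-1$. Two navigation actions move from $j$ to $2j$ and to $2j+1$, modulo $S/2$, on the same side.

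Each side contains $n/2$ disjoint rooted *groups*.

- If $8(1+b)\le S/2$, put $n=8(1+b)$, and let $d$ be the largest integer with $n2^d\le S/2$. The roots are $j=n/2,\dots,n-1$. For $e=0,\dots,d$, level $e$ of the group of $j$ consists of the states $2^ej,\dots,2^ej+2^e-1$.
- Otherwise put $n=S$ and $d=0$, so every state is its own group.

A navigation move from a group level $e<d$ is *free* and has reward $1/2$. Every other navigation move is *costly* and has reward $0$. Outside the groups, the remaining $A-2$ actions are self-loops with reward $0$, which we also call costly.

Inside a group, the remaining $A-2$ actions are *statistical*. They have reward $0$ on the low side and $1$ on the high side. Each either stays in place or *flips* to the root of a uniformly random group on the other side.

Let $m$ be the number of statistical pairs in a group. One of them is the group's *needle* and flips with probability $4/D$. The others are *decoys*. A decoy flips with probability $4(1-2\varepsilon)/D$ on the low side and $4(1+2\varepsilon)/D$ on the high side. The vector $\theta\in[m]^n$ of needles defines the MDP $M_\theta$.

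| Quantity | Value |
|---|---|
| Bits per group | $\gamma=b/n$ |
| Effective candidates per group | $k=m2^{-\gamma}$ |
| Testing length | $N=\lceil T/((1+\gamma)nk)\rceil$ |
| Decoy gap | $\varepsilon=\sqrt{D(1+L/n)/(1024N)}$ |
| Search budget | $q=2^{-10}nk$ |
| Tolerated unsolved groups | $u=n/(2(1+\gamma))$ |

*Table 2: Construction ledger.*

Every $M_\theta$ belongs to $\mathcal M$ and has optimal gain $1/2$ (Appendix A.1).

Let $\mathbb P^j$ be the following law. The vector $\theta$ is uniform and the adviser is given $M_\theta$, but the first $j$ plays of each needle use the decoy transition law. Thus $\mathbb P^0$ is the true law. A statistical pair is *opened* when it is played for the $(N+1)$st time. A group is *solved* if its needle is opened.

**Lemma 1 (Search with advice).** For every interactive protocol, the $\mathbb P^N$-probability that at most $q$ pairs are opened and at most $u$ groups remain unsolved is at most $e^{-2n}$.

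**Lemma 2 (Occupancy).** Under each $\mathbb P^j$, with probability at least $0.9$, either more than $T^{3/4}$ moves are costly, or every group receives at least $T/(8n)$ statistical plays.

**Theorem 3 (Lower frontier).** Assume (1), (2) and $K_b\ge C(1+b)$. Then, even for interactive protocols,
$$
E_b\ge\frac{c\,F_b}{\sqrt{1+b/S}},\qquad Q_{b,\delta}\ge\frac{c\,F_{b,\delta}}{\sqrt{1+b/S}}.
$$

**Proof roadmap.** The number of groups grows with $b$, so the advice cannot locate most needles. By Lemma 1, the learner either tests many decoys or leaves many groups unsolved. By Lemma 2, it cannot avoid the unsolved groups. We return from $\mathbb P^N$ to $\mathbb P^0$ in two changes of measure. The factor $e^{-2n}$ pays for the first, and the allowed failure probability pays for the second. Together they produce the factor $1+L/n$.

All $M_\theta$ have the same rewards, transition support and optimal gain. Theorem 3 therefore also holds when these are supplied free of charge.

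## 4 Upper Certificates and Comparability

Let $\pi^\star$ be a deterministic policy that is greedy for $h^\star$. Let $\mu$ be a stationary distribution of $\pi^\star$, viewed as a distribution on pairs. Put
$$
v_i=1+\operatorname{Var}\bigl(R+h^\star(s')\bigr),
$$
where $(R,s')$ is the outcome of playing $i$. Appendix B.1 shows that $\sum_i\mu_iv_i\le6H$.

**The learner.** Its inputs are a shortlist $\mathcal I$ of pairs and coefficients $\kappa_i>0$ for $i\in\mathcal I$. Set $\lambda=T^{1/3}$, and let $n_0$ be the power of two in $[T^{3/5},2T^{3/5})$.

Split the samples of each pair into consecutive batches of sizes $1,2,4,\dots$. At time $t$, let $n_i(t)$ be the size of the last completed batch, and let $\hat r_i,\hat P_i$ be the empirical estimates from that batch alone. Before the first sample, use $n_i=1$, $\hat r_i=0$ and a self-loop.

Put $\bar n_i(t)=\max\{n_i(t),n_0\}$. Let $\tau_i(t)$ be the number of steps that elapsed before $\bar n_i$ took its current value. For $i\in\mathcal I$, the *staleness bonus* $\beta_i(t)$ is
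$$
\frac{\kappa_i\,(t-\tau_i(t))}{\bar n_i(t)\sqrt t},\quad\text{rounded up to a power of two}.\tag{3}
$$
For other pairs, $\beta_i=0$. The planning reward is
$$
\tilde r_i=\hat r_i+\lambda/n_i+\beta_i-\mathbf 1\{i\notin\mathcal I\}.
$$
Let $(\mathcal Th)(s)=\max_{i:s_i=s}(\tilde r_i+\hat P_ih)$. By Brouwer's theorem, the map $h\mapsto\min\{5D,\mathcal Th-\min\mathcal Th\}$ has a fixed point in $[0,5D]^S$. So there are $\rho_t$ and $h_t$ with
$$
h_t=\min\{5D,\ \mathcal Th_t-\rho_t\},\qquad\min h_t=0.\tag{4}
$$
The learner selects them by a fixed measurable rule applied to $(\tilde r,\hat P)$. It plays a pair $i_t$ that attains the maximum in $(\mathcal Th_t)(s_t)$.

**Lemma 4 (Bonus budget).** On every trajectory and for every $i\in\mathcal I$,
$$
\sum_{t:\,i_t=i}\beta_i(t)\le16\kappa_i\sqrt T,\qquad
\sum_{t\le T}\beta_i(t)\ge\frac{\kappa_i}{6}\sum_{t\le T}\frac{\sqrt t}{\bar n_i(t)}.
$$

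Summed over time, the bonus supplies as much optimism as an inverse-count bonus. Summed over plays, it avoids that bonus's harmonic sum.

**Proposition 5 (Weighted regret ledger).** Assume (1), $\operatorname{supp}\mu\subseteq\mathcal I$, and $T^{-1/100}\le\kappa_i\le T^{1/100}$. With probability at least $1-\delta$,
$$
\mathcal R_T\le C\sqrt T\left[\sum_{i\in\mathcal I}\kappa_i+\sum_{i\in\mathcal I}\frac{\mu_iv_i}{\kappa_i}+L\max_{i\in\mathcal I}\frac{\mu_iv_i}{\kappa_i}+\sqrt{H(|\mathcal I|+L)}\right].\tag{5}
$$
The same bound with $L$ replaced by $1$ holds for $\mathbb E\mathcal R_T$.

**Why bits buy confidence.** In the third term of (5), $L$ multiplies a maximum. Only pairs with a large share of $\sum_i\mu_iv_i$ need extra exploration, and few pairs can have a large share. A learner without advice must protect every pair, since it does not know which ones these are. A short message locates them well enough.

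**The message.** It has two parts.

1. Let $j=\max\{0,\lfloor b/S\rfloor-2\}$. Split the actions into $2^j$ nearly equal blocks. For each state $s$, send the block that contains $\pi^\star(s)$. These blocks form $\mathcal I$.
2. Let $B=\max\{1,\min\{S,\lfloor b/2\rfloor\}\}$. Split the states into $B$ fixed, nearly equal bins. For each bin $\ell$, send
$$
w_\ell=1+\Bigl\lfloor\frac{B}{6D}\sum_{i:\,s_i\in\ell}\mu_iv_i\Bigr\rfloor .
$$
If $B=1$, send nothing in this part and use $w_1=1$.

For $i\in\mathcal I$ with $s_i$ in bin $\ell$, the learner sets $\kappa_i=w_\ell\sqrt{D(1+L/B)/K_b}$. When $b<3S$, the shortlist contains every pair and only the histogram is sent.

**Theorem 6 (Upper frontier).** Under (1), one-shot protocols achieve
$$
E_b\le CF_b,\qquad Q_{b,\delta}\le CF_{b,\delta}.
$$

**Corollary 7 (Bits required for a guarantee).** Assume (1), (2) and $L\le S$. In either model, let $b^\star(x)$ be the least $b$ with $Q_{b,\delta}\le x\sqrt{DSAT}$.

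1. If $C\le x\le c\sqrt L$, then $b^\star(x)=\Theta(L/x^2)$.
2. If $x\le c$, then $b^\star(x)\ge\lfloor cS\rfloor$.
3. If $C/\sqrt A\le x\le c$, then $b^\star(x)=S\bigl(2\log_2(1/x)+O(\log\log(1/x))\bigr)$.

Items 2 and 3 also hold for expected regret.

## 5 Discussion and Limitations

The value of side information depends on the probability mode. In expectation, no $cS$ bits change the minimax order. This covers per-environment tuning over $2^{cS}$ configurations, asking an expert for the optimal action at $cS/\log A$ states, and requesting $cS$ bits from other agents. At confidence $1-\delta$, the first $\log(1/\delta)$ bits do matter, and the exchange rate does not depend on the size of the MDP. In both modes, adaptive questions improve on one initial message by at most a constant factor when $b\le cS$.

For $b\gg S$, our bounds differ by the factor $\sqrt{1+b/S}\le\sqrt{1+\log_2A}$, and we have not closed this gap. It affects only the second-order term in the number of bits. The lower bound also excludes the final range $K_b\lesssim1+b$. The constants and the exponent in (1) are large and unoptimized. The results concern information only, and we make no claim about the running time of the planner.

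# Technical Appendices

The symbol $\Pi$ denotes a quantity bounded by a universal power of $DSA\log(T/\delta)$. It may change between occurrences. We choose $C_0$ so that each of the finitely many such quantities is at most $T^{1/100}$.

Outcomes are read from independent *stacks*, one per pair. The $j$th play of a pair reads the $j$th entry of its stack.

## Appendix A: Lower-Certificate Proofs

### A.1 Parameters, diameter, and gain

When $n\le S/2$, the level-$e$ sets on one side partition $[2^en/2,\,2^en)$. The groups are therefore disjoint, and each has at least $2^d>S/(4n)$ states. In both cases $m\ge SA/(12n)$. Since $\gamma\le1/8$ when $n\ne S$,
$$
nk\ge K_b/24,\qquad n\le16\min\{1+b,S\},\qquad1+\gamma\le2(1+b/S).\tag{6}
$$
Also $n(1+\gamma)=n+b\le17(1+b)$. The hypothesis $K_b\ge C(1+b)$ thus makes $k/(1+\gamma)$ exceed any chosen constant. In particular, $k\ge2^{11}$. Since $N\ge T/\Pi$, we have $\varepsilon\le\Pi/\sqrt T\le1/4$.

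In $e$ navigation moves from $j$, one can reach the residue of any of $2^ej,\dots,2^ej+2^e-1$. Travel within a side therefore takes at most $\log_2S$ steps. Because $D\ge12$, all flip probabilities lie in $[2/D,6/D]\subset(0,1/2]$. Hence the diameter is at most $2\log_2S+D/2\le D$.

Let $h=(D/8)\mathbf 1\{\text{high side}\}$. Substitution gives
$$
\tfrac12+h(s_i)-r_i-P_ih=\begin{cases}0&\text{for needles and free moves},\\ \varepsilon&\text{for decoys},\\ 1/2&\text{for costly moves}.\end{cases}\tag{7}
$$
So no policy has gain above $1/2$. Walking from each root to its needle and playing the needle attains $1/2$.

### A.2 Proof of Lemma 1

Realize $\mathbb P^N$ as follows. Give every statistical pair a stack with the decoy law, and every group an extra stack with the needle law. A play reads the pair's own stack, unless the pair is a needle that has already been played $N$ times. In that case it reads the group's stack. Condition on these stacks and on all private randomness, which are independent of $\theta$.

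Number the openings in order of time, and let $Y$ be the set of indices at which a needle is opened. The answer string and $Y$ determine the learner's whole run. They therefore determine the needles of the $|Y|$ solved groups. At most $m^{n-|Y|}$ values of $\theta$ are consistent with a given string and set.

On the event of the lemma, $Y\subseteq\{1,\dots,\lfloor q\rfloor\}$ and $|Y|\ge n-u$. Since $q\le nm$, the event has probability at most
$$
2^b\sum_{j\ge n-u}\binom{\lfloor q\rfloor}{j}m^{-j}
\le2^b\Bigl(\frac q{nm}\Bigr)^{n-u}\Bigl(1+\frac nq\Bigr)^{q}
\le2^{\,u\gamma-10(n-u)}e^n .
$$
The last step uses $q/(nm)=2^{-10-\gamma}$ and $b=n\gamma$. Both $u$ and $u\gamma$ are at most $n/2$, so the bound is at most $2^{-4.5n}e^n\le e^{-2n}$. ∎

### A.3 Proof of Lemma 2

Let $X$ count statistical plays, $V$ costly moves, and $J$ flips. For a group $g$, let $X_g$ count its statistical plays. Let $J_g^{\rm in}$ and $J_g^{\rm out}$ count flips into and out of $g$.

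Consider the following $2n+1$ martingales:

- $J$ minus its compensator;
- each $J_g^{\rm out}$ minus its compensator;
- each $J_g^{\rm in}$ minus $2/n$ times the number of flips into the side of $g$.

Each has variance at most $T$. By Chebyshev's inequality, with probability at least $1-(2n+1)/(25n)\ge0.9$, all end within $\zeta=5\sqrt{nT}$ of zero. Flips alternate between the sides, so on this event
$$
\frac{2X}D-\zeta\le J\le\frac{6X}D+\zeta,\qquad
J_g^{\rm in}\ge\frac{J-1}n-\zeta,\qquad
J_g^{\rm out}\le\frac{6X_g}D+\zeta .
$$

A stretch with no flip and no costly move contains at most $d\le D/4$ free moves. Hence $T\le X+V+(D/4)(J+V+1)$, which gives $X\ge2T/5-CD(V+\zeta)$.

A group can be left only by a flip or a costly move, so $J_g^{\rm out}\ge J_g^{\rm in}-V-1$. Combining these inequalities,
$$
X_g\ge\frac X{3n}-CD(V+\zeta)\ge\frac{2T}{15n}-CD(V+\zeta).
$$
If $V\le T^{3/4}$, this is at least $T/(8n)$ by (1). ∎

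### A.4 Proof of Theorem 3

We use the following consequence of data processing, valid for any event $\mathcal E$:
$$
\mathbb P(\mathcal E)\log\frac1{\mathbb P'(\mathcal E)}\le\operatorname{KL}(\mathbb P\|\mathbb P')+\log2.\tag{8}
$$
Since $\operatorname{kl}(x,y)\le(x-y)^2/(y(1-y))$, the divergence between a needle outcome and a decoy outcome is, in either direction, at most
$$
\chi:=\frac{64\varepsilon^2}D=\frac{n+L}{16nN}\le\frac1{16}.
$$
Let $N_1=\lfloor NL/(n+L)\rfloor$. Comparing the stacks entry by entry gives
$$
\operatorname{KL}(\mathbb P^{N_1}\|\mathbb P^N)\le n(N-N_1)\chi\le\frac n8,\qquad
\operatorname{KL}(\mathbb P^{N_1}\|\mathbb P^0)\le nN_1\chi\le\frac L{16}.\tag{9}
$$
By (8) and (9), the event of Lemma 1 has $\mathbb P^{N_1}$-probability at most $(n/8+\log2)/(2n)<1/8$.

Work under $\mathbb P^{N_1}$, with a filtration that includes $\theta$ and all private randomness. Let $G_t\ge0$ be the left side of (7), computed with the transition law used at step $t$. Then
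$$
\mathcal R_T=\sum_tG_t+Z_T+h(s_{T+1})-h(s_1),\tag{10}
$$
where $Z_T$ is a martingale with variance at most $T(D/8)^2(6/D)\le DT/10$.

With probability at least $1-1/8-0.1-0.1>1/2$, the event of Lemma 1 fails, the conclusion of Lemma 2 holds, and $Z_T\ge-\sqrt{DT}$. One of three cases then occurs.

1. More than $q$ pairs are opened. Since $q\ge2n$, at least $q/2$ of them are decoys. Thus $\sum_tG_t\ge\varepsilon Nq/2$.
2. More than $u$ groups are unsolved, and each has at least $T/(8n)$ statistical plays. Each has at least $T/(8n)-N\ge T/(16n)$ decoy plays. Thus $\sum_tG_t\ge\varepsilon T/(32(1+\gamma))$.
3. More than $T^{3/4}$ moves are costly. Thus $\sum_tG_t\ge T^{3/4}/2\ge\varepsilon T$.

In every case,
$$
\sum_tG_t\ge x:=\frac{2^{-11}\varepsilon T}{1+\gamma}\ge c\sqrt{\frac{DTk(n+L)}{1+\gamma}} .
$$
Because $k/(1+\gamma)$ is large, $x\ge4\sqrt{DT}$. So (10) gives $\mathbb P^{N_1}(\mathcal R_T\ge x/2)\ge1/2$. Applying (8) and (9) again,
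$$
\mathbb P^0(\mathcal R_T\ge x/2)\ge\tfrac14\delta^{1/8}>\delta.
$$
Some $M_\theta$ satisfies the same inequality. By (6), $x\ge cF_{b,\delta}/\sqrt{1+b/S}$.

For the expectation, replace $L$ by $0$ in the definitions of $\varepsilon$ and $N_1$. Then $\mathbb P^{N_1}=\mathbb P^0$, and (10) gives $\mathbb E\mathcal R_T\ge x/2-D/8\ge cF_b/\sqrt{1+b/S}$. ∎

## Appendix B: Upper-Certificate Proofs

### B.1 Two elementary tools

If $X_t$ are martingale differences with $|X_t|\le1/\alpha$, then
$$
\exp\Bigl(\alpha\sum_tX_t-\alpha^2\sum_t\operatorname{Var}(X_t\mid\text{past})\Bigr)\ \text{ is a supermartingale.}\tag{11}
$$
This follows from $e^x\le1+x+x^2$ for $|x|\le1$; see [18].

Next, stationarity gives $\sum_i\mu_i(P_if-f(s_i))=0$ for every $f$. Applying this to $f^2$ and then to $f$ shows, for $f\ge0$, that
$$
\sum_i\mu_i\operatorname{Var}_i(f)=\sum_i\mu_i\bigl(f(s_i)^2-(P_if)^2\bigr)\le2\|f\|_\infty\sum_i\mu_i\bigl(P_if-f(s_i)\bigr)_+ .\tag{12}
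$$
For $f=h^\star$, the right side is at most $2H$. Since $v_i\le3/2+2\operatorname{Var}_i(h^\star)$, we obtain $\sum_i\mu_iv_i\le6H$.

### B.2 Proof of Lemma 4

Let $(t_j,t_{j+1}]$ be the period on which $\bar n_i=m_j:=2^jn_0$. Here $t_0=0$, and the last period ends at $T$. Put $d_j=t_{j+1}-t_j$.

The pair is played at most $4m_j$ times in period $j$, and $(t-t_j)/\sqrt t$ increases in $t$. Rounding costs at most a factor two. So the collected bonus is at most
$$
8\kappa_i\sum_j\frac{d_j}{\sqrt{t_{j+1}}}\le16\kappa_i\sqrt T .
$$

For the second claim, define
$$
I_0=\sum_j\frac{t_{j+1}^{3/2}}{m_j},\qquad I_1=\sum_j\frac{d_j\sqrt{t_{j+1}}}{m_j},\qquad I_2=\sum_j\frac{d_j^2}{m_j\sqrt{t_{j+1}}}.
$$
Exchanging the order of summation gives
$$
I_0\le\sum_j\bigl(t_{j+1}^{3/2}-t_j^{3/2}\bigr)\frac2{m_j}\le3I_1 .
$$
Cauchy–Schwarz gives $I_1^2\le I_0I_2$, so $I_1\le3I_2$. Finally, $\sum_t\beta_i(t)\ge\kappa_iI_2/2$ and $\sum_t\sqrt t/\bar n_i(t)\le I_1$. ∎

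Under the hypotheses of Proposition 5, $\beta_i\le1$, and $\beta_i$ changes $O(\log T)$ times in each period. Consequently, $h_t$ changes at most $\Pi$ times. The batch sizes also give $\sum_t1/n_{i_t}(t)\le\Pi$.

### B.3 The good event

Define
$$
g_t=h_t-h^\star+D\in[0,6D]^S,\qquad e_i(t)=\hat r_i-r_i+(\hat P_i-P_i)h^\star,
$$
$$
\Delta_i'=\Delta_i+\mathbf 1\{i\notin\mathcal I\},\qquad\phi_t=\rho^\star-\rho_t .
$$
For every pair, the definitions give
$$
\tilde r_i+\hat P_ih_t-h_t(s_i)-\rho_t=\phi_t-\Delta_i'+e_i+\frac\lambda{n_i}+\beta_i+\hat P_ig_t-g_t(s_i).\tag{13}
$$

Let $\iota=C\log(SAT/\delta)$. The following statements hold together on an event $\mathcal G$ of probability at least $1-\delta/T$.

(a) Every batch of size $n\le T$ satisfies $|\hat r_i-r_i|\le\sqrt{\iota/n}$ and, for all $s$,
$$
|\hat P_i(s)-P_i(s)|\le\sqrt{2P_i(s)\iota/n}+\iota/n .
$$

(b) For $f_t=g_t^2$ and for $f_t=(h^\star)^2$, we have $\sum_t\bigl(P_{i_t}f_t-f_t(s_{t+1})\bigr)\le\Pi\sqrt T$.

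(c) $\sum_t\bigl(P_{i_t}g_t-g_t(s_{t+1})\bigr)\le T^{-1/3}\sum_t\operatorname{Var}_{i_t}(g_t)+\iota T^{1/3}$.

Statement (a) follows from the Hoeffding and Bernstein inequalities, (b) from Azuma's inequality, and (c) from (11). All pathwise statements below are made on $\mathcal G$.

Put $\eta=4S\iota/\lambda$ and $\xi=11D^2\eta\le\Pi T^{-1/3}$. Let $f$ have span at most $6D$. Center $f$, then apply (a), Cauchy–Schwarz and the arithmetic–geometric mean inequality. This gives
$$
|(\hat P_i-P_i)f|\le\sqrt{\frac{2S\iota\operatorname{Var}_i(f)}{n_i}}+\frac{6DS\iota}{n_i}\le\eta\operatorname{Var}_i(f)+\frac\lambda{4n_i}.\tag{14}
$$
Similarly, $|\hat r_i-r_i|\le\eta+\lambda/(4n_i)$. Therefore
$$
|e_i|+\eta\operatorname{Var}_i(g_t)\le\xi+\frac\lambda{2n_i},\qquad
|e_i|\le\frac\Pi{\sqrt{n_i}}\le\frac\lambda{2n_i}\ \text{ if }n_i<n_0.\tag{15}
$$
These bounds hold trivially for the initial estimates.

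### B.4 The planner's gain

**Clipping is inactive when $\rho_t<2$.** Suppose that $\rho_t<2$ and $h_t(s^\circ)=5D$. Let $\tau(s)\le D$ be the least expected time to reach $s^\circ$ from $s$, and put $f=5D-4\tau$.

Suppose $h_t-f$ has a negative minimum, attained at $s$. Then $s\ne s^\circ$ and $h_t(s)<5D$. Choose a pair $i$ at $s$ with $P_i\tau=\tau(s)-1$. By (4),
$$
h_t(s)\ge\tilde r_i-\rho_t+\hat P_if+(h_t-f)(s).
$$
Using $\tilde r_i\ge\lambda/n_i-1$ and (14), we get
$$
f(s)\ge-1-2-\xi+P_if=f(s)+1-\xi,
$$
which is impossible. Hence $h_t\ge f\ge D$. This contradicts $\min h_t=0$, so no such $s^\circ$ exists.

**Comparison with $\mu$.** Put $z_i(t)=\bigl(-e_i(t)-\lambda/(2n_i(t))\bigr)_+$. We claim that, for every $t$,
$$
\phi_t\le\xi,\qquad(1+12D\eta)\,\phi_t\le\sum_i\mu_i\bigl(z_i(t)-\beta_i(t)\bigr)+12D\eta\xi.\tag{16}
$$
If $\rho_t\ge2$, this holds because $\phi_t\le-1$ and $\beta_i\le1$.

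Otherwise clipping is inactive, so the left side of (13) is nonpositive for every pair. On the support of $\mu$ we have $\Delta_i'=0$. There, (13)–(15) give
$$
P_ig_t-g_t(s_i)\le-\phi_t+z_i-\beta_i+\eta\operatorname{Var}_i(g_t)\le\xi-\phi_t.\tag{17}
$$
The left side has $\mu$-average zero, so $\phi_t\le\xi$. By (12) and (17), $\sum_i\mu_i\operatorname{Var}_i(g_t)\le12D(\xi-\phi_t)$. Averaging the first inequality of (17) now proves (16).

### B.5 Total under-optimism

Let $W_i(j)$ be the sum of the centered values $R+h^\star(s')-r_i-P_ih^\star$ over the first $j$ stack entries of pair $i$. Each value has magnitude at most $2D$ and variance at most $v_i$. The batch of size $n$ has sum $W_{i,n}=W_i(2n-1)-W_i(n-1)$. While this batch is in use, $e_i=W_{i,n}/n$.

For $y>0$, define
$$
Z_i(y)=\min\Bigl\{\frac1D,\ \sup_{n=1,2,4,\dots}\frac{(-W_{i,n}-y)_+}{n}\Bigr\}.
$$
If $Z_i(y)>z>0$, then $z<1/D$, and $|W_i(j)|\ge y/2+jz/4$ for some $j$. Apply (11) with $\alpha=z/(4v_i)$ and the maximal inequality, once for each sign. This gives
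$$
\mathbb P(Z_i(y)>z)\le2e^{-yz/(8v_i)},\qquad\text{and hence}\qquad\mathbb E\exp\Bigl(\frac{yZ_i(y)}{16v_i}\Bigr)\le3 .
$$

For $i\in\mathcal I$, put
$$
y_{i,t}=\frac{\kappa_i\sqrt t}6,\qquad Y_i=\sum_{t\le T}Z_i(y_{i,t}),\qquad\psi_i=\sum_{t\le T}\frac{16v_i}{y_{i,t}}\le\frac{192v_i\sqrt T}{\kappa_i}.
$$
Convexity gives $\mathbb Ee^{Y_i/\psi_i}\le3$. The $Y_i$ are independent, because each depends on only one stack. Let $Y=\sum_i\mu_iY_i$ and $\psi=\max_i\mu_i\psi_i$. By Jensen's inequality,
$$
\log\mathbb Ee^{Y/\psi}\le\frac{\log3}{\psi}\sum_i\mu_i\psi_i.\tag{18}
$$

By (15), $z_i(t)\le\xi\le1/D$, and $z_i(t)=0$ while $n_i(t)<n_0$. Therefore
$$
z_i(t)-y_{i,t}/\bar n_i(t)\le Z_i(y_{i,t}).
$$
Lemma 4 now gives $\sum_t(z_i(t)-\beta_i(t))\le Y_i$. Summing (16) over time and using $Y\ge0$, we obtain
$$
\sum_t\phi_t\le Y+\Pi T^{1/3}.\tag{19}
$$

### B.6 The played pairs

By (4), the left side of (13) is nonnegative at $i=i_t$. With (14), this gives
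$$
\Delta_{i_t}'+g_t(s_t)-P_{i_t}g_t\le\phi_t+e_{i_t}+\beta_{i_t}+\frac{2\lambda}{n_{i_t}}+\eta\operatorname{Var}_{i_t}(g_t).\tag{20}
$$
By (15) and (16), the right side is at most $2\xi+\beta_{i_t}+3\lambda/n_{i_t}$. Lemma 4 then gives
$$
\sum_t\bigl(g_t(s_t)-P_{i_t}g_t\bigr)_+\le\Pi T^{2/3}.
$$
For every $f\ge0$,
$$
\operatorname{Var}_i(f)\le P_if^2-f(s_i)^2+2\|f\|_\infty\bigl(f(s_i)-P_if\bigr)_+ .\tag{21}
$$
Sum (21) along the trajectory with $f=g_t$. Use (b), and telescope between the at most $\Pi$ changes of $g_t$. This shows that $\sum_t\operatorname{Var}_{i_t}(g_t)\le\Pi T^{2/3}$. Statement (c) and the same telescoping give $\sum_t(P_{i_t}g_t-g_t(s_t))\le\Pi T^{1/3}$.

Let $G=\sum_t\Delta_{i_t}'$. Summing (20), and using (19) and Lemma 4,
$$
G\le Y+\sum_te_{i_t}(t)+16\sqrt T\sum_{i\in\mathcal I}\kappa_i+\Pi T^{1/3}.\tag{22}
$$
Next, sum (21) with $f=h^\star$. Since $h^\star(s_i)-P_ih^\star\le1+\Delta_i$, statement (b) gives
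$$
V:=\sum_tv_{i_t}\le6HT+4HG.\tag{23}
$$

It remains to bound the errors in (22). Let $\omega=\sqrt{HT/(|\mathcal I|+L)}$, which is at least $64D$ by (1). Define
$$
U=\sum_{i\in\mathcal I}\ \sum_{n=1,2,4,\dots}\Bigl(W_{i,n}-\frac{2nv_i}\omega\Bigr)_+ .
$$
A completed batch of size $n$ is used for at most $2n$ plays, so it contributes at most $2(W_{i,n})_+$. The completed batch sizes of a pair sum to at most its number of plays. The shortlisted pairs therefore contribute at most $2U+4V/\omega+\Pi$.

For any other pair, $\Delta_i'\ge1$, and (15) gives $e_i\le\Delta_i'/4+\lambda/n_i$. These pairs contribute at most $G/4+\Pi T^{1/3}$. By (23), $4V/\omega\le24HT/\omega+G/4$. Substituting into (22),
$$
\frac G2\le Y+2U+\frac{24HT}\omega+16\sqrt T\sum_{i\in\mathcal I}\kappa_i+\Pi T^{1/3}.\tag{24}
$$

To control $U$, fix a batch and write $W=W_{i,n}/\omega$ and $x=nv_i/\omega^2$. By (11) and Jensen's inequality, $1\le\mathbb Ee^W\le e^x$ and $\mathbb Ee^{2W}\le e^{4x}$. Thus $\mathbb E(e^W-1)^2\le e^{4x}-1$, and
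$$
\mathbb Ee^{(W-2x)_+}=1+\mathbb E\bigl(e^{W-2x}-1\bigr)_+\le1+\min\bigl\{e^{-x},\sqrt{e^{4x}-1}\bigr\}.
$$
For a fixed pair, $x$ runs through a geometric progression of ratio two. The minima therefore sum to at most a universal constant. The batches are independent, so
$$
\log\mathbb Ee^{U/\omega}\le C|\mathcal I|.\tag{25}
$$

### B.7 Proof of Proposition 5

The definition of $\Delta_i$ gives
$$
\mathcal R_T=\sum_t\Delta_{i_t}+\sum_t\bigl(r_{i_t}+P_{i_t}h^\star-R_t-h^\star(s_{t+1})\bigr)+h^\star(s_{T+1})-h^\star(s_1).\tag{26}
$$
Let $L'=\log(4/\delta)\le2L$. By (11), (18), (25) and Markov's inequality, each of the following holds with probability at least $1-\delta/4$:

- the martingale in (26) is at most $V/\omega+\omega L'$;
- $Y\le(\log3)\sum_i\mu_i\psi_i+\psi L'$;
- $U\le\omega(C|\mathcal I|+L')$.

On the intersection of these events with $\mathcal G$, (23), (24) and (26) give (5).

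For the expectation, run the analysis with $\delta=1/20$. By (26), $\mathbb E\mathcal R_T\le\mathbb EG+D$. Always $G\le(D+2)T$, so the complement of $\mathcal G$ contributes at most $D+2$. On $\mathcal G$, use (24). Jensen's inequality applied to (18) and (25) gives $\mathbb EY\le(\log3)\sum_i\mu_i\psi_i$ and $\mathbb EU\le C\omega|\mathcal I|$, which completes the bound. ∎

### B.8 Proofs of Theorem 6 and Corollary 7

**Message length.** The shortlist uses $jS$ bits. The integers $w_\ell-1$ are nonnegative and sum to at most $B$. There are at most $\binom{2B}B\le4^B$ such vectors, so the histogram uses at most $2B$ bits, and none when $B=1$. If $j=0$, the total is at most $b$ by the choice of $B$. If $j>0$, then $jS\le b-2S$ and $2B\le2S$.

**Regret.** Since $j\ge b/S-3$ and $2^j\le A$, each action block has at most $16A2^{-b/S}$ elements. So $|\mathcal I|\le16K_b$. Each bin has at most $2S/B$ states, and $\sum_\ell w_\ell\le2B$. For a pair $i$ in bin $\ell$, we have $w_\ell\ge\max\{1,B\mu_iv_i/(6D)\}$.

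With $\kappa=\sqrt{D(1+L/B)/K_b}$, these facts give
$$
\sum_{i\in\mathcal I}\kappa_i\le64K_b\kappa,\qquad
\sum_{i\in\mathcal I}\frac{\mu_iv_i}{\kappa_i}\le\frac{6D}\kappa,\qquad
\max_{i\in\mathcal I}\frac{\mu_iv_i}{\kappa_i}\le\frac{6D}{B\kappa}.
$$
By (1), the coefficients lie in the range required by Proposition 5. Since $B\le S\le K_b$, each term of (5) is at most $C\sqrt{DK_bT(1+L/B)}$. Finally, $B\ge\min\{1+b,S\}/4$. This proves $Q_{b,\delta}\le CF_{b,\delta}$. Tuning the learner for $\delta=1/20$ gives $E_b\le CF_b$. ∎

**Corollary 7.** Let $c_1$ be the lower-bound constant of Theorem 3 and $C_1$ the constant of Theorem 6. Let $c'$ be a sufficiently small constant. If $1+b\le c'S$, then Theorem 3 applies and gives
$$
Q_{b,\delta}\ge\frac{c_1}2\sqrt{DSAT\Bigl(1+\frac L{1+b}\Bigr)},\qquad E_b\ge\frac{c_1}2\sqrt{DSAT}.
$$
This proves item 2. In the range of item 1, it also shows that $1+b\le c'L/x^2$ is insufficient. Conversely, Theorem 6 shows that $b=\lceil2C_1^2L/x^2\rceil\le S$ suffices. This proves item 1.

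For item 3, Theorem 6 shows that $b=S(2\log_2(1/x)+O(1))$ suffices. This value is at most $S\log_2A$ because $x\ge C/\sqrt A$. For the converse, suppose
$$
\frac{2^{-b/S}}{1+b/S}>\frac{x^2}{c_1^2}.
$$
Then $K_b>(S+b)Ax^2/c_1^2$, so Theorem 3 applies. It gives regret above $x\sqrt{DSAT}$ in both modes. The displayed inequality holds whenever $b/S\le2\log_2(1/x)-\log_2\log_2(1/x)-O(1)$. ∎
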